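\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Kant}{\mathrm{Kant}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Universalisation: Tight Bounds for\\
Kantian Equilibrium in Monotone Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Kantian equilibrium, every agent follows the rule that serves it best when everyone follows that rule. The Kant-Q algorithm learns such equilibria in symmetric Markov games, but the accompanying efficiency guarantee covers only pure profiles of one-shot monotone games. We determine how far this guarantee can be extended. The price of universalisation is the worst-case ratio of optimal welfare to Kantian welfare. For the pure equilibria that Kant-Q learns, it is unbounded. With independent randomisation it is at most $4$ in every one-shot monotone game. In monotone Markov games that start at their best state, with $N$ players and horizon $H=1/(1-\gamma)$, it is $\sqrt{2H(1-1/N)}+O(1)$. If each agent may also remember one private coin flip, the price for large populations falls to $(1+o(1))\ln\ln H$. More generally, we find the price of rules with $K$ private roles, up to an absolute additive constant, for all $K$, $N$ and $\gamma$. The lower bounds come from a two-action fishery. They hold for all identical agents with $K$ private memory states, even with a shared seed and a match bit.
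\end{abstract}

\section{Introduction}

Copies of one AI system that draw on a common resource all act by the same rule, and their designer will want the rule that works best when it is universal. This is the simple Kantian equilibrium (SKE) of \citet{roemer}. \citet{kantq} extend it to symmetric Markov games and give an algorithm, Kant-Q, that learns it. Their case for its efficiency rests on Roemer's theorem that, when a higher action by one player strictly harms all others, no pure profile of a one-shot game Pareto dominates the SKE. They note that mixed profiles can dominate it. They leave open how it compares with utilitarian, egalitarian and Nash welfare, and they propose universalising whole policies in place of actions.

A small lake shows what is at stake. Suppose it supports one boat per day and collapses if two go out. Agents who all take the same action catch nothing. Agents who each go out with a small probability catch something, but they risk a collapse every day, so patient agents must leave the lake idle on most days. Agents who toss a coin once, to decide who is a fisher for life, take the risk only once. All three rules treat the agents identically. The last is less effective when the number of boats that the lake supports varies from day to day, since no single number of fishers is then right.

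We show that this lake is essentially the worst case among all monotone Markov games. Our main tool is a reduction in which the agents claim positions in a sorted action profile. If the claims can be matched to distinct positions that are at least as demanding, monotonicity gives every agent the reward of the position it claimed. The reduction removes the states and the actions from the problem. We obtain the following results.
\begin{itemize}
\item \textbf{A common policy.} In the worst case, the best common randomised policy loses a factor $\sqrt{2H(1-1/N)}+O(1)$ (Theorem~\ref{thm:one}).
\item \textbf{Private roles.} If each agent privately draws one of $K\ge2$ policies before play, the factor is, for large $H$,
\[
 \frac{1}{K-1}\,\ln\min\Bigl\{N,\ \frac{\ln H}{\ln\ln\ln H}\Bigr\}+O(1)
\]
(Theorem~\ref{thm:many}). The additive constants depend on no parameter of the game.
\item \textbf{Limits on any extension of Kant-Q.} The lower bounds hold for every common algorithm with $K$ private memory states, even one that knows the game (Section~\ref{sec:lower}).
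\item \textbf{One-shot games.} The mixed Kantian equilibrium always obtains a quarter of the optimal welfare, and sometimes obtains less than a third (Theorem~\ref{thm:shot}).
\end{itemize}

\section{Related Work}

\paragraph{Efficiency of Kantian equilibria.}
Exact Pareto efficiency is known for pure profiles of monotone games \citep{roemer} and for multiplicative Kantian equilibria of concave games \citep{roemer,sloev}. The closest quantitative work is that of \citet{istrate}, who proves that mixed Kantian equilibria are NP-hard to compute and bounds the loss from miscoordinating among several Kantian actions. That loss is measured against the Kantian equilibrium, whereas we measure the equilibrium against the unrestricted optimum. Istrate also solves the Platonia dilemma of \citet{hofstadter}, where a prize is paid only if exactly one player asks for it. That game has a price tending to $e$, and our simplest fishery adds a collapse to it. We know of no earlier bound on the price over all monotone games.

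\paragraph{Symmetric strategies and shared policies.}
\citet{emmons} study the stability of optimal symmetric profiles in teams. \citet{kuba} show that a shared policy can lose a factor exponential in $N$ in a one-shot game. Our results show that monotonicity removes this dependence on $N$. Symmetry breaking in repeated games is studied by \citet{crawford}, \citet{bhaskar} and \citet{kuzmics}. There a failed attempt costs one round, while in a Markov game it can destroy the resource.

\paragraph{Techniques.}
Our feasible claims are the parking functions of \citet{konheim} in reverse order, and we estimate their probability with a theorem of \citet{daniels}. Scaling down probabilities to gain feasibility is familiar from contention resolution \citep{chekuri}, randomly shifted geometric grids from online search \citep{kao}, and monotone value functions from dynamic programming \citep{puterman}. The stock in our fishery has the equal-revenue distribution of auction theory \citep[see][]{hartline}.

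\section{Setting and Main Results}

\subsection{Monotone Markov games}

There are $N\ge2$ players, ordered actions $A=\{a_1<\dots<a_m\}$ with $m\ge2$, a finite state set $S$, transitions $P(s'\mid s,\bb)$, expected rewards $r^i(s,\bb)$ and a discount factor $\gamma\in[0,1)$. All players observe the state. We write $H:=1/(1-\gamma)$ and $[N]:=\{1,\dots,N\}$. For $\bb\in A^N$ and $x\in[N]^N$, let $\bb_x:=(b_{x_1},\dots,b_{x_N})$. The game is \emph{symmetric} if $r^i(s,\bb_\sigma)=r^{\sigma(i)}(s,\bb)$ for every permutation $\sigma$. For $g:S\to\mathbb R$, let $Pg(s,\bb):=\sum_{s'}P(s'\mid s,\bb)g(s')$. The words increasing and decreasing are meant weakly.

\begin{definition}[Monotone Markov Game]
\label{def:monotone}
A symmetric Markov game is \emph{monotone} if $S$ has a preorder with the following properties.
\begin{enumerate}
\item \textbf{(Rewards)} $r^i(s,\bb)$ is nonnegative, increasing in $s$, and decreasing in $b_j$ for every $j\ne i$.
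\item \textbf{(Transitions)} For every increasing $g$, the value $Pg(s,\bb)$ is increasing in $s$, decreasing in every $b_j$, and unchanged by permuting $\bb$.
\item \textbf{(Full Start)} The initial state $s_0$ is a greatest element of $S$.
\end{enumerate}
\end{definition}

\noindent With one state this is the weak form of Roemer's condition, for nonnegative payoffs. We assume nothing about how a player's reward depends on its own action. Both benchmarks of \citet{kantq} are monotone, namely the iterated Prisoner's Dilemma and the GovSim fishery \citep{govsim} started from a full lake (Appendix~\ref{app:bench}).

\emph{Welfare} is the expected discounted sum of all players' rewards from $s_0$, and $\OPT$ is its maximum over all joint policies. A planner can give every player $\OPT/N$ by randomly permuting an optimal profile at each step, since the proof of Lemma~\ref{lem:transfer} shows that permuting preserves optimality. Hence $\OPT/N$ is also the optimal minimum, and the optimal geometric mean, of the expected returns. Our bounds therefore apply equally to utilitarian, egalitarian and Nash welfare.

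\subsection{Kantian equilibrium with roles}

\begin{definition}[$K$-Role Kantian Equilibrium]
A \emph{$K$-role rule} consists of a distribution on $[K]$ and stationary randomised policies $\pi_1,\dots,\pi_K$. Before play, each player independently draws a role $j$. It then follows $\pi_j$ forever, randomising independently of the others. A \emph{$K$-role Kantian equilibrium} is a rule that maximises a player's expected return when all players use it. Its welfare is denoted by $\Kant_K$.
\end{definition}

\noindent Under any such rule all players have the same expected return, and a maximiser exists by compactness. A $1$-role rule is a common randomised policy. Restricting it to be deterministic gives the \emph{pure SKE} learned by Kant-Q.

\begin{definition}[Price of Universalisation]
For fixed $N$, $m$ and $\gamma$, the price $\rho_K$ is the supremum of $\OPT/\Kant_K$ over monotone Markov games with $\OPT>0$.
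\end{definition}

\subsection{Main results}

Let $\bar H:=\max\{H,e^{e^e}\}$, let $\ell:=\ln\ln\bar H\ge e$, and define
\[
 \kappa:=\frac{N-1}{2N},\qquad
 \Lambda:=\ln\min\Bigl\{N,\ \frac{\ln\bar H}{\ln\ell}\Bigr\}.
\]
In the next two theorems $C$ is an absolute constant, and $N,m\ge2$ and $\gamma\in[0,1)$ are arbitrary.

\begin{theorem}[One role]
\label{thm:one}
$\sqrt{2(H-1)(1-1/N)}\le\rho_1\le\sqrt{2H(1-1/N)}+C$.
\end{theorem}

\begin{theorem}[Several roles]
\label{thm:many}
For every $K\ge2$,
\[
 \frac{\Lambda}{K-1}-6\ \le\ \rho_K\ \le\ \frac{\Lambda}{K-1}+C.
\]
\end{theorem}

\noindent Suppose that $H\to\infty$ and $N\ge\ln H$. Then $\Lambda=(1+o(1))\ln\ln H$, so a second role lowers the price from order $\sqrt H$ to order $\ln\ln H$. The price stays bounded if and only if $K=\Omega(\ln\ln H)$.

\begin{theorem}[One-shot games]
\label{thm:shot}
If $\gamma=0$, then $\rho_1\le4$. If in addition $m\ge3$ and $N$ is large enough, then $\rho_1>3.07$.
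\end{theorem}

\noindent Section~\ref{sec:upper} proves the three upper bounds and Section~\ref{sec:lower} the three lower bounds.

\section{Efficiency of Kantian Rules}
\label{sec:upper}

\paragraph{Claims.}
A profile is \emph{sorted} if $b_1\ge\dots\ge b_N$. A player who \emph{claims rank $k$} plays $b_k$. A vector of claims $x\in[N]^N$ is \emph{feasible} if, for every $k<N$, at most $k$ players claim a rank in $\{1,\dots,k\}$. We write $n_k$ for the number of players who claim rank $k$.

\begin{lemma}[Feasible claims]
\label{lem:claims}
If $\bb$ is sorted and $x$ is feasible, then for every state $s$, player $i$ and increasing $g$,
\[
 r^i(s,\bb_x)\ge r^{x_i}(s,\bb),\qquad Pg(s,\bb_x)\ge Pg(s,\bb).
\]
\end{lemma}

\noindent Appendix~\ref{app:claims} gives the short matching argument.

A \emph{claim scheme} with $K$ roles is a distribution on $[K]$ together with one distribution on $[N]$ for each role. The players draw roles independently, and then draw claims independently according to their roles. A scheme makes no reference to the game. The next lemma turns it into a rule.

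\begin{lemma}[Reduction to claim schemes]
\label{lem:transfer}
Every monotone Markov game has numbers $v_1,\dots,v_N\ge0$ with $\sum_kv_k=\OPT$ and the following property. Take a claim scheme with $K$ roles, a vector $u\in[0,\infty)^N$, a number $f\in[0,1]$ and a function $Z\ge0$ of the role assignment. Suppose that, conditionally on any assignment with $Z>0$,
\[
 \Pr(\text{infeasible})\le f,\qquad
 \E\bigl[n_k\one\{\text{feasible}\}\bigr]\ge Zu_k\quad\text{for all }k.
\]
Then
\[
 \Kant_K\ \ge\ \frac{\E Z}{1+\gamma fH}\sum_ku_kv_k.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. The numbers $v_k$.}
For $\beta\in[0,1)$, let $W_{u,\beta}$ be the fixed point of the Bellman operator
\[
 (T_{u,\beta}\,g)(s):=\max_{\bb\text{ sorted}}
 \Bigl\{\sum_ku_kr^k(s,\bb)+\beta Pg(s,\bb)\Bigr\}.
\]
This contraction maps nonnegative increasing functions to nonnegative increasing functions. Hence $W_{u,\beta}$ is nonnegative and increasing, and is largest at $s_0$. When $u$ is the all-ones vector $\one$ and $g$ is increasing, the expression in braces is invariant under permuting $\bb$. So $W_{\one,\gamma}$ also solves the Bellman equation over all profiles, and $W_{\one,\gamma}(s_0)=\OPT$.

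Fix a policy of sorted profiles that is greedy for $W_{\one,\gamma}$, and let $v_k$ be the return of player $k$ under it. Then $\sum_kv_k=\OPT$. The same policy is available for every $u$, so
\begin{equation}
\label{eq:weighted}
 W_{u,\gamma}(s_0)\ge\sum_ku_kv_k.
\end{equation}

\noindent\textbf{Step 2. The rule.}
Put $\beta:=\gamma(1-f)$ and $W:=W_{u,\beta}$, and let $\bb(s)$ attain the maximum in $(T_{u,\beta}W)(s)$. Each player draws its role once. At each step it draws a fresh claim $k$ according to its role and plays $b_k(s)$. This is a $K$-role rule.

Fix an assignment with $Z>0$. We apply Lemma~\ref{lem:claims} to feasible claims and nonnegativity to the others. At every state $s$ this gives
\[
 \E\Bigl[\sum_ir^i+\gamma ZW(s')\Bigr]
 \ge Z\sum_ku_kr^k(s,\bb(s))+\gamma(1-f)Z\,PW(s,\bb(s))=ZW(s).
\]
Iterating, the welfare under this assignment is at least $ZW(s_0)$. The same is trivially true when $Z=0$, so $\Kant_K\ge(\E Z)\,W(s_0)$.

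\medskip
\noindent\textbf{Step 3. Restoring the discount factor.}
Let $d:=\gamma fHW(s_0)$. Since $W\le W(s_0)$,
\[
 T_{u,\gamma}(W+d)\le W+(\gamma-\beta)W(s_0)+\gamma d=W+d.
\]
The operator preserves order, so $W_{u,\gamma}\le W+d$. Thus $W_{u,\gamma}(s_0)\le(1+\gamma fH)W(s_0)$, and \eqref{eq:weighted} completes the proof.
\end{proof}

\subsection{One role}

We use the theorem of \citet{daniels} in the following form. If $U_{(1)}\le\dots\le U_{(n)}$ are the order statistics of $n$ independent uniform variables on $[0,1]$, and $\alpha\in[0,1]$, then
\begin{equation}
\label{eq:daniels}
 \Pr\bigl(U_{(k)}>\alpha k/n\text{ for all }k\le n\bigr)=1-\alpha.
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:one} and~\ref{thm:shot}]
Fix $q\in(0,\frac12]$. Player $i$ draws a uniform $U_i$ and claims $x_i:=\min\{N,\lceil NU_i/q\rceil\}$. Each rank has probability at least $q/N$. For $k<N$, we have $x_i\le k$ exactly when $U_i\le kq/N$.

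Apply \eqref{eq:daniels} to the $N-1$ opponents of player $i$, with $\alpha=q(N-1)/N$. With probability at least $1-q$, for every $k<N$ at most $k-1$ opponents claim a rank in $\{1,\dots,k\}$. The claims are then feasible whatever player $i$ claims. Summing over players, Lemma~\ref{lem:transfer} applies with $Z=1$ and $u_k=q(1-q)$, so
\begin{equation}
\label{eq:one}
 \rho_1\le\frac{1+\gamma fH}{q(1-q)},
\end{equation}
where $f$ is the probability of infeasibility. Taking $q=\frac12$ and using $f\le1$ gives $\rho_1\le4H$. This proves the upper bound of Theorem~\ref{thm:shot}, and that of Theorem~\ref{thm:one} for $H<144$.

For $H\ge144$, take $q:=(\kappa H)^{-1/2}$. Since $\kappa\ge\frac14$, we have $q\le\frac16<\frac1{2e}$. A union bound gives
\[
 f\le\sum_{k=1}^{N-1}\binom N{k+1}\Bigl(\frac{kq}N\Bigr)^{k+1}
 \le\kappa q^2+\sum_{k\ge2}(eq)^{k+1}\le\kappa q^2+41q^3.
\]
Hence $fH\le1+164q$, and \eqref{eq:one} yields
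\[
 \rho_1\le\frac{2+164q}{q(1-q)}=\frac2q+\frac{166}{1-q}
 \le\sqrt{2H(1-1/N)}+200.\qedhere
\]
\end{proof}

\subsection{Several roles}

Two roles are enough to collect a constant multiple of $kv_k$ for any one rank $k$.

\begin{lemma}[A single rank]
\label{lem:single}
If $K\ge2$, then $v_k\le4\Kant_K/k$ for every $k\in[N]$.
\end{lemma}

\begin{proof}
Role $1$ has probability $k/(2N)$ and claims rank $k$. Everyone else claims rank $N$. Let $X$ be the number of players of role $1$. Lemma~\ref{lem:transfer} applies with $u$ the $k$-th unit vector, $f=0$ and $Z=X\one\{X\le k\}$. If $X'$ counts the players of role $1$ among $N-1$ given players, then $\E Z=\frac k2\Pr(X'<k)\ge\frac k4$ by Markov's inequality.
\end{proof}

\noindent For the full bound we place $K-1$ specialist roles on a geometric grid of small ranks. The last role covers the large ranks with fresh randomness, which is safe because an overflow there requires many simultaneous claims.

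\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:many}]
Set
\[
 \lambda:=\frac{\Lambda}{K-1}+300,\quad B:=e^\lambda,\quad q:=\frac3\lambda,\quad
 k_0:=12^3,\quad
 M:=\min\Bigl\{N,\Bigl\lceil\frac{2\ln\bar H}{\ln\lambda}\Bigr\rceil+2\Bigr\}.
\]

\noindent\textbf{Step 1. The grid is long enough, that is, $M\le B^{K-1}$.}
We have $B^{K-1}=e^{300(K-1)}e^\Lambda$, so this is clear if $e^\Lambda=N$. Otherwise $e^\Lambda=\ln\bar H/\ln\ell$ and $\Lambda=\ell-\ln\ln\ell\ge\ell/2$. Then $\ell\le2(K-1)\lambda\le\lambda^K$, so $\ln\ell\le K\ln\lambda$. It follows that $M\le2Ke^\Lambda+3\le B^{K-1}$.

\medskip
\noindent\textbf{Step 2. The specialists.}
We define one scheme for each real $y\in[k_0,k_0B)$. Let
\[
 \delta:=y^{-1/3}\le\tfrac1{12},\quad y_j:=yB^{j-1},\quad z_j:=(1-1/B)y_j,\quad
 J:=\{j\in[K-1]:y_j\le M\}.
\]
Role $j\in J$ has probability $(1-\delta)z_j/N$ and always claims rank $\lceil y_j\rceil$. These ranks are distinct and at most $M$. Role $K$ receives the remaining probability, which is nonnegative because $\sum_{i\le j}z_i\le y_j\le M\le N$ for $j\in J$.

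Let $X_j$ count the players of role $j$. Let $\mathcal E$ be the event that $(1-2\delta)z_j\le X_j\le z_j$ for all $j\in J$. By Chebyshev's inequality,
\[
 1-\Pr(\mathcal E)\le\sum_{j\in J}\frac1{\delta^2z_j}
 \le\frac1{\delta^2y(1-1/B)^2}\le4\delta.
\]
On $\mathcal E$, for every $k$, at most $\min\{k,M\}$ specialists claim a rank in $\{1,\dots,k\}$.

\medskip
\noindent\textbf{Step 3. The last role.}
Role $K$ claims each rank $k$ with $2M<k<N$ with probability $q/N$, and claims rank $N$ otherwise. Fix an assignment in $\mathcal E$ and put $f:=1/(\lambda H)$. We show that
\begin{equation}
\label{eq:last}
 \Pr(\text{infeasible})\le f,\qquad
 \E\bigl[n_k\one\{\text{feasible}\}\bigr]\ge1/\lambda\quad\text{for }2M<k\le N.
\end{equation}
If $N\le2M$, the claims are always feasible and the second statement is empty. So assume $N>2M$. Then $M\ge2\ln\bar H/\ln\lambda+2$, and hence $\lambda^{-M/2}\le f$.

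Call a set of players of role $K$ \emph{crowded} if, for some $k$ with $2M<k<N$, at least $k/2$ of them claim a rank in $\{1,\dots,k\}$. Since $\lambda\ge300$, we have $2eq\le\lambda^{-1/2}$. For a given $k$, with $t:=\lceil k/2\rceil$, this event therefore has probability at most
\[
 \binom Nt\Bigl(\frac{kq}N\Bigr)^t\le(2eq)^t\le\lambda^{-k/4}.
\]
Summing over $k>2M$, any fixed set is crowded with probability at most $\lambda^{-M/2}\le f$.

Now fix a player of role $K$, and suppose the other players of that role are not crowded. For $k\le2M$, only specialists claim ranks in $\{1,\dots,k\}$. For $2M<k<N$, the number of such claims is less than $M+k/2+1<k+1$. So the claims are feasible whatever the fixed player draws, which gives the first part of \eqref{eq:last}. At least $N-M\ge N/2$ players have role $K$, and each claims a given rank $k>2M$ with probability at least $q/N$, independently of the others. The expectation in \eqref{eq:last} is thus at least $\frac q2(1-f)\ge\frac q3=\frac1\lambda$.

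\medskip
\noindent\textbf{Step 4. Averaging over the grid.}
Let $\tau:=\sum_{k>2M}v_k$. By Steps 2 and 3, Lemma~\ref{lem:transfer} applies with $Z=(1-1/\lambda)(1-2\delta)\one_{\mathcal E}$ and the following vector $u$. Its entry at $\lceil y_j\rceil$ is $z_j$ for $j\in J$, its entries above $2M$ are $1/\lambda$, and all others are zero. Since $(1-2\delta)(1-4\delta)\ge1-6\delta\ge1/(1+12\delta)$, we obtain
\[
 \sum_{j\in J}y_jv_{\lceil y_j\rceil}+\frac\tau\lambda
 \ \le\ \frac{\lambda+1}{(\lambda-1)(1-e^{-\lambda})}\,
 \bigl(1+12y^{-1/3}\bigr)\,\Kant_K.
\]
Integrate over $y\in[k_0,k_0B)$ against $dy/y$, a measure of total mass $\lambda$. On the left, substituting $t=y_j$ in the $j$-th term and using Step 1 turns the sum into
\[
 \int_{k_0}^{k_0B^{K-1}}v_{\lceil t\rceil}\one\{t\le M\}\,dt=\sum_{k_0<k\le M}v_k.
\]
On the right, $\int_{k_0}^\infty12y^{-4/3}\,dy=3$. Therefore
\[
 \sum_{k_0<k\le M}v_k+\tau
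 \le\frac{(\lambda+1)(\lambda+3)}{(\lambda-1)(1-e^{-\lambda})}\,\Kant_K
 \le(\lambda+6)\Kant_K.
\]
The ranks not yet counted satisfy $k\le k_0$ or $M<k\le2M$. By Lemma~\ref{lem:single}, they contribute at most $4(1+\ln k_0+\ln2)\Kant_K\le37\Kant_K$. Hence $\rho_K\le\lambda+43=\Lambda/(K-1)+343$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We prove the dynamic lower bounds for a much larger class of strategies than $K$-role rules.

\begin{definition}[$K$-Label Strategy]
At each step, before the new state is revealed, a planner who sees the entire past gives each player one of $K$ labels. After the state is revealed, the planner chooses a mixed action for each label. The players then draw their actions independently from the mixed actions of their labels. The planner may randomise.
\end{definition}

\noindent Every $K$-role rule is a $K$-label strategy. So is every common algorithm for agents that have no identifiers and carry one of $K$ private memory states between steps, as we can take the memory state to be the label. Such an algorithm may update its memory from its own actions and rewards. It may also use a clock, a shared seed and the whole history of states and match bits at no cost in memory.

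\subsection{A stochastic fishery}

For $1\le M<N$, the game $F_M$ has stocks $S=\{0,1,\dots,M\}$ and starts at $M$. Action $a_m$ means fishing, and all other actions mean waiting. Let $X$ be the number of players who fish at stock $s$.
\begin{itemize}
\item If $s\ge1$ and $X\le s$, each fisher receives $1$ and the others receive $0$. The next stock is a fresh copy of a variable $\Xi\in[M]$ with $\Pr(\Xi\ge k)=1/k$ for $k\in[M]$.
\item Otherwise all rewards are $0$ and the next stock is $0$. When $s\ge1$, we call this a \emph{collapse}.
\end{itemize}
Raising the stock or lowering an action preserves the first case, so $F_M$ is monotone. Let $h:=\E\,\Xi=\sum_{k\le M}1/k$. Sending exactly $s$ players to fish at stock $s$ shows that
\begin{equation}
\label{eq:opt}
 \OPT\ge M+\gamma Hh\ge Hh.
\end{equation}
Since $N>M$, every profile in which all players act alike earns nothing. The pure SKE thus has welfare $0$, and no bound on its price is possible.

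\paragraph{Strictly monotone stage games.}
Let $\iota(a_l):=l$, and add $\varepsilon\bigl[\iota(b_i)+2\sum_{j\ne i}(m-\iota(b_j))\bigr]$ to the reward of player $i$, where $\varepsilon>0$. The game remains monotone. In every stage game, $a_m$ is now strictly dominant, rewards strictly decrease in each opponent's action, and the reward of a common action strictly decreases in that action. So every stage game is a social dilemma that is strictly monotone in the sense of \citet[Definition~1]{kantq}. The welfare of every strategy changes by at most $2\varepsilon N^2mH$. Letting $\varepsilon\to0$, the lower bounds of Theorems~\ref{thm:one} and~\ref{thm:many} hold within this narrower class too.

\subsection{One label}

\begin{proposition}
\label{prop:one}
If $\gamma>0$, every $1$-label strategy in $F_1$ has welfare at most $V:=\sqrt{H/(4\kappa\gamma)}$.
\end{proposition}

\begin{proof}
Suppose each player fishes with probability $p$ at stock $1$. The expected total reward is $g=Np(1-p)^{N-1}$, and the probability $\phi$ of a collapse satisfies
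\begin{equation}
\label{eq:risk}
 \phi\ge\binom N2p^2(1-p)^{N-2}\ge\kappa g^2.
\end{equation}
By the inequality of arithmetic and geometric means,
\[
 V/H+\gamma\phi V\ge2V\sqrt{\gamma\kappa g^2/H}=g.
\]
Equivalently, $g+\gamma(1-\phi)V\le V$ for every $p$. By induction, the welfare of any finite number of steps is at most $V$, however $p$ is chosen from the past.
\end{proof}

\noindent With \eqref{eq:opt}, this gives $\rho_1\ge H/V=\sqrt{2(H-1)(1-1/N)}$. For $\gamma=0$ that bound is trivial, so Theorem~\ref{thm:one} is proved.

\subsection{Several labels}

A label held by $\nu$ players can fish without risk only when the stock is at least $\nu$, which yields at most one fish per step on average. To catch much at lower stocks, it must accept a risk of collapse.

\begin{proposition}
\label{prop:many}
Let $K\ge2$, $N>KM$ and $H\ge(8h^2)^{3M}$. Then every $K$-label strategy in $F_M$ has welfare at most $H(K-1)(1+3/h)$.
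\end{proposition}

\begin{proof}
Consider a step $t\ge1$ with no earlier collapse. Let $\nu_j$ be the number of players with label $j$, let $s\ge1$ be the stock, and let $p_j$ be the probability with which they fish. Given these quantities, let $g$ be the expected total reward and $\phi$ the probability of a collapse. With $D:=M(8h^2)^{M+1}$, we claim that
\begin{equation}
\label{eq:step}
 g\le\sum_{j=1}^K\nu_j\one\{\nu_j\le s\}+\frac{Ks}{h^2}+D\phi.
\end{equation}
If every label with $\nu_j>s$ has $\nu_jp_j\le s/h^2$, this follows from $g\le\sum_j\nu_jp_j$. Otherwise, take a label with $\nu_j>s$ and $\nu_jp_j>s/h^2$. Among its players, choose $s+1$ disjoint groups of size $\lfloor\nu_j/(s+1)\rfloor\ge\nu_j/(4s)$. Independently, each group contains a fisher with probability at least
\[
 1-e^{-\nu_jp_j/(4s)}\ge1-e^{-1/(4h^2)}\ge\frac1{8h^2}.
\]
Hence $\phi\ge(8h^2)^{-(M+1)}$, so $D\phi\ge M\ge g$. This proves \eqref{eq:step}.

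Now average over $s$, which has the law of $\Xi$ and is independent of the labels. Each label contributes $\nu_j\Pr(\Xi\ge\nu_j)\le1$ to the first term. The most common label contributes $0$, as it has at least $N/K>M$ players. The first two terms of \eqref{eq:step} thus have expectation at most $K-1+K/h$.

A collapse happens at most once, so the last term contributes at most $D$ in expectation over all steps together. Step $0$ contributes at most $M\le D$. The welfare is therefore at most $H(K-1+K/h)+2D$. Since $2Mh\le(8h^2)^M$, we have $2Dh\le(8h^2)^{2M+1}\le H$. So the welfare is at most $H(K-1+(K+1)/h)$, and $K+1\le3(K-1)$ gives the result.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:many}]
Let $M:=\lfloor e^\Lambda/(8K)\rfloor$. If $M=0$ then $\Lambda<\ln(8K)$, and if $H<\bar H$ then $\Lambda\le e$. In both cases the claimed bound is negative, so assume $M\ge1$ and $H=\bar H$.

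We check the hypotheses of Proposition~\ref{prop:many}. First, $KM\le N/8<N$. Second, $h\le1+\ln M\le\Lambda\le\ell$, so $\ln(8h^2)\le5\ln\ell$. Together with $M\le\ln H/(16\ln\ell)$, this gives $3M\ln(8h^2)\le\ln H$.

By the proposition, \eqref{eq:opt} and $h\ge\ln(M+1)\ge\Lambda-\ln(8K)$,
\[
 \rho_K\ge\frac h{(K-1)(1+3/h)}\ge\frac{h-3}{K-1}
 \ge\frac{\Lambda-\ln(8K)-3}{K-1}\ge\frac\Lambda{K-1}-6.\qedhere
\]
\end{proof}

\subsection{A one-shot game}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:shot}]
Call $a_m$ high, $a_{m-1}$ medium and all other actions low. A profile is acceptable if at most one player is high and at most two are high or medium. In an acceptable profile, a high player receives $3$ and a medium player receives $1$. All other rewards are $0$. Lowering an action preserves acceptability, so the game is monotone, and $\OPT=4$.

Let $N\ge3$. Suppose each player is high with probability $\alpha/N$ and medium with probability $\beta/N$, and put $t:=\alpha+\beta$. A high player is paid if its opponents are all low, apart from at most one who is medium. A medium player is paid if at most one opponent is not low. The welfare is therefore at most
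\[
 (1-t/N)^{N-2}\bigl[3\alpha(1+\beta)+\beta(1+t)\bigr].
\]
The bracket equals $3t+(4t-2)\beta-3\beta^2$, which is at most $(4t^2+5t+1)/3$. Substituting $z=t(1-2/N)$, the welfare is at most
\[
 (1-2/N)^{-2}\max_{z\ge0}\ \tfrac13e^{-z}(4z^2+5z+1).
\]
The maximum is attained at $z=(3+\sqrt{73})/8$ and is less than $1.3027$. Since $4/1.3027>3.07$, the claim follows for large $N$.
\end{proof}

\section{Discussion and Limitations}

\paragraph{Consequences for Kant-Q.}
When the optimum has all agents acting alike, the pure SKE loses nothing. Our results concern resources that cannot be divided evenly at each step. There, allowing Kant-Q to randomise makes its loss bounded for a fixed horizon, but the worst-case loss still grows as $\sqrt H$, and neither its shared seed nor its match bit changes this. Universalising a lottery over two policies removes almost all of that growth. The cost is that returns are then equal only in expectation, before the roles are drawn.

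\paragraph{The assumptions on the dynamics.}
Neither Clause 2 nor Clause 3 of Definition~\ref{def:monotone} can be dropped. For Clause 2, let $m=N$, and let a live state pay every player $1$ and persist exactly when all actions are distinct. Otherwise play moves to an absorbing state with no reward. If $K<N$, two players share a role and collide with probability at least $1/N$ at each step. The price is then at least $H/N$.

For Clause 3, let $\gamma>0$ and replace the live state of $F_1$ by an increasing chain indexed by $0,\dots,T$. Play starts at index $0$. A fish at index $t$ is worth $\gamma^{-t}$, and survival leads to index $\min\{t+1,T\}$. The discounted value of a fish at step $t$ is $w_t=\min\{1,\gamma^{t-T}\}$, so $\OPT=T+H$. Under a common policy, let $\sigma_t$ be the probability of surviving to step $t$, and $g_t$ the conditional probability of a catch there. By \eqref{eq:risk}, $\kappa\sum_t\sigma_tg_t^2\le1$. The Cauchy--Schwarz inequality then bounds the welfare $\sum_tw_t\sigma_tg_t$ by $\sqrt{(T+H)/\kappa}$, so the price is unbounded in $T$.

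\paragraph{Constants and learning.}
Our proofs give $C=576$, which we have not optimised. Theorem~\ref{thm:many} therefore describes a growth rate and is not a numerical guide at practical horizons. The worst one-shot price lies between $3.07$ and $4$, and we have not determined it. Finally, our rules are built from a known game, by solving MDPs over sorted profiles. We do not give an algorithm that learns them.

\appendix

\section{Proofs}

\subsection{Feasible claims}
\label{app:claims}

\begin{proof}[Proof of Lemma~\ref{lem:claims}]
By feasibility, the $k$-th smallest claim is at least $k$. Ordering the players by their claims thus gives a permutation $\sigma$ with $\sigma(j)\le x_j$ for all $j$. As $\bb$ is sorted, $\bb_x\le\bb_\sigma$ in every coordinate. Clause 2 gives $Pg(s,\bb_x)\ge Pg(s,\bb_\sigma)=Pg(s,\bb)$.

For the rewards, fix $i$ and let $i':=\sigma^{-1}(x_i)$. Since $\sigma(i)\le x_i=\sigma(i')\le x_{i'}$, exchanging the values of $\sigma$ at $i$ and $i'$ preserves all the inequalities $\sigma(j)\le x_j$. So we may assume $\sigma(i)=x_i$. Player $i$ then has the same action in $\bb_x$ and $\bb_\sigma$, and its opponents' actions are no higher in $\bb_x$. Clause 1 and symmetry give $r^i(s,\bb_x)\ge r^i(s,\bb_\sigma)=r^{x_i}(s,\bb)$.
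\end{proof}

\subsection{Monotonicity of the benchmarks}
\label{app:bench}

In the iterated Prisoner's Dilemma of \citet{kantq}, rewards are nonnegative, do not depend on the state, and fall when the opponent defects. Declare all states equivalent. Every increasing function is then constant, so all three clauses hold.

In their GovSim fishery, order the states by stock, with the collapsed lake lowest and the full lake highest. The next stock is an increasing function of the current stock minus the total request, which gives Clause 2. For Clause 1, generate the random allocation from an infinite sequence of independent uniformly chosen players. Each receives one ton at its turn unless its request is already met, and the process stops if the lake is emptied. For a fixed sequence, raising the stock or lowering an opponent's request can only delay the stop. It therefore cannot reduce a player's catch.

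\end{document}
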